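# Energy-Efficient Scheduling with End-to-End Delay Constraints over a Multihop Fading Route: Exact Asymptotics and Random Matrix Laws

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Packets cross $H$ non-interfering links with i.i.d. block fading, and each packet must be delivered within $D$ slots. We determine asymptotically how much energy the best online scheduler spends in excess of delay-unconstrained water-filling. Our regularity conditions hold for the Shannon energy-rate function whenever the gain $g$ has a density and $E\{g+1/g\}<\infty$. For a constant packet size, fixed $H$ and $D\to\infty$, the minimum excess is asymptotic to $\kappa(1^2+\cdots+H^2)/D^2$, with $\kappa$ explicit, and an explicit scheduler attains it. Under every scheduler that attains it, the rescaled times at which a packet clears the hops converge in law to the eigenangles of a random symplectic matrix. For bounded i.i.d. packet sizes, with $H\to\infty$ and $D/H\to\infty$, the minimum excess is asymptotic to $\kappa H^3/(3D^2)$. Under every scheduler that attains this value, the rescaled backlog of a typical relay converges to the level spacing law of the Gaussian unitary ensemble.**

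## I. Introduction

A transmitter saves energy by sending slowly and by waiting for good channel states, and a deadline limits both savings. Chen, Mitra and Neely [1] studied this tradeoff on one fading link where every packet has its own deadline. They characterized the optimal *offline* schedule, proved a time-reversal symmetry, and deduced that the mean delay is close to $D/2$. Their *online* scheduler steers the derivative of the energy-rate function, and it was evaluated by simulation. The least energy achievable online, the best steering rule, and the resulting delay distribution were left open.

For *a single link*, optimal offline schedules over static channels are given in [2][3]. With fading and an average delay constraint, the excess energy has order $1/D^2$, up to logarithmic factors [4][5]. Causal transmission of one packet with a hard deadline is treated in [6].

For *multihop routes*, one must also decide how the hops share the deadline. Energy-efficient multihop scheduling with delay constraints was considered in [7]. In [8] the deadline is split into fixed per-link deadlines, and in [9] timely throughput is maximized when late packets may be dropped. We know of no earlier determination of the asymptotically optimal online excess energy on a multihop fading route with hard deadlines.

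For *Brownian models*, the closest result is that of Lifshits and Setterqvist [10]. They found the best Markovian pursuit of one Wiener process by minimizing Fisher information on an interval. This is the continuous counterpart of our case $H=1$, and its offline constant was found in [11]. The connection between quadratic control costs and principal eigenvalues is classical [12]. Dyson's Brownian motion [13] is an equilibrium of games with prescribed inverse-square interaction costs [14]. Random matrices also describe uncontrolled tandem queues, by a different mechanism [15].

We answer the three questions above, for large deadlines, on a route of $H$ links. The cumulative departure curves of the links cannot cross, and the deadline confines all of them to one strip. We show that the energy needed to keep them ordered in the strip is, asymptotically, proportional to the ground state energy of $H$ free fermions. For constant packet size and fixed $H$, this gives the exact energy constant and the joint law of the hop delays (Theorems 1 and 2). For long routes with bounded i.i.d. traffic, it gives the exact constant and the relay backlog law (Theorems 3 and 4). The limit laws hold for *every* asymptotically optimal scheduler and do not depend on the fading law or the energy-rate function.

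Section II gives the model and Section III the main results. Section IV constructs the scheduler. Section V evaluates the formulas, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model

A packet of $B_t$ bits reaches the source at the start of slot $t\ge1$. The $B_t$ are i.i.d. in $[0,b]$ with mean $\lambda>0$. Link $k\in\{1,\dots,H\}$ has gain $g_{k,t}$. The gains are i.i.d. copies of $g$, independent of the traffic. Links do not interfere, and data are fluid and served in order of arrival.

Link $k$ sends $r_{k,t}\ge0$ bits in slot $t$. Put $A(t)=\sum_{i\le t}B_i$ and $X_k(t)=\sum_{i\le t}r_{k,i}$, both zero for $t\le0$. The causality, store-and-forward and delay constraints are, almost surely,

$$X_1(t)\le A(t),\qquad X_k(t)\le X_{k-1}(t-1)\ \ (k\ge2),\qquad X_H(t)\ge A(t-D+1).\tag{1}$$

For $H=1$ these are the constraints of [1]. A schedule is *online* if the rates in slot $t$ depend only on the arrivals and gains of slots $1,\dots,t$ and on independent randomness. The statistics are known.

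Sending $r$ bits costs energy $f(r,g)$. The function $f(\cdot,g)$ is continuous, increasing, strictly convex and superlinear, with $f(0,g)=0$. Let $f^*(p,g)=\max_{r\ge0}\{pr-f(r,g)\}$, and let $v(p,g)$ be the maximizer. Thus $v(p,g)$ is the water-filling rate at derivative level $p$. It is continuous and nondecreasing in $p$. Put $R(p)=E\,v(p,g)$. All results assume:

- **(A1)** For some $\nu>0$, $R(\nu)=\lambda$ and $R'(\nu)=1/c\in(0,\infty)$. Also $\sigma^2=\operatorname{Var}v(\nu,g)>0$.
- **(A2)** For some $u_0\in(0,\nu)$, all moments of $\bar v(g)=v(\nu+u_0,g)$ are finite.
- **(A3)** $E\,f(\max\{b,\bar v(g')\},g)<\infty$, where $g'$ is an independent copy of $g$.

For $f=(2^{2r}-1)/g$ we have $v=\frac12\log_2^+(pg/(2\ln2))$. The assumptions then hold if $g$ has a density and $E\{g+1/g\}<\infty$, as for Nakagami fading with parameter above 1. Rayleigh fading is discussed at the end of Section IV.

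Water-filling without a deadline costs $\Phi=E\,f(v(\nu,g),g)$ per link and slot. Define

$$e(r,g)=f(r,g)-\nu r+f^*(\nu,g)\ge0,\qquad e_{k,t}=e(r_{k,t},g_{k,t}),$$

and write $\langle Z_t\rangle=\limsup_T T^{-1}\sum_{t\le T}EZ_t$. By (1), every link has long-run rate $\lambda$. The *excess energy* of a schedule is therefore

$$\mathcal E=\Big\langle\sum_k f(r_{k,t},g_{k,t})\Big\rangle-H\Phi=\Big\langle\sum_k e_{k,t}\Big\rangle .$$

Let $\mathcal E^*(H,D)$ be its infimum over online schedules, and set

$$\kappa=\frac{\pi^2c\,\sigma^4}{2\lambda^2}.$$

A sequence of online schedules is *asymptotically optimal* if $\mathcal E/\mathcal E^*\to1$. A *steady-state law* of a quantity is any weak limit point, as $T\to\infty$, of its law at a slot drawn uniformly from $\{1,\dots,T\}$. In all limits, $f$ and the laws of $g$ and $B_t$ stay fixed.

## III. Optimal Online Scheduling over a Multihop Route

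### *A. An Energy-Information Inequality*

Write $\delta=r-v(\nu,g)$ for the deviation from water-filling, and put
$$\beta(u,g)=f^*(\nu+u,g)-f^*(\nu,g)-u\,v(\nu,g)\ge0 .$$

*Lemma 1:* For $|u|\le u_0$,

$$e(r,g)\ge u\delta-\beta(u,g),\qquad e(r,g)\ge u_0\,(r-\bar v(g))^+ .\tag{2}$$

As $u\to0$, $E\beta(u,g)=(1+o(1))u^2/(2c)$. For any random rate, causal or not, and $u\downarrow0$,

$$u\,E|\delta|\le E\,e+(1+o(1))\,u^2/c .\tag{3}$$

*Proof:* The first inequality in (2) restates $f(r,g)\ge(\nu+u)r-f^*(\nu+u,g)$. The second holds because $e\ge0$ and $\bar v$ minimizes $e(r,g)-u_0r$. Since $\partial_pf^*=v$, we have $E\beta=\int_0^u(R(\nu+x)-\lambda)\,dx$, and (A1) gives the expansion. Finally, $u|\delta|\le e+\beta(u,g)+\beta(-u,g)$. ■

The next lemma says that a schedule with small excess energy must have a backlog distribution with small Fisher information. Fix $K$. Let $\mathcal Y$ be either $\mathbb R^K$ or $\mathcal Y_0=\{y:\sum y_k=0\}$, with orthogonal projection $\Pi$.

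*Lemma 2:* Take a sequence of online schedules, with scales $\ell\to\infty$ and horizons $T$ such that $T/\ell^2\to\infty$. Draw $t$ uniformly from $\{1,\dots,T\}$. Select $K$ consecutive links independently of everything else, and set
$$y(t)=\Pi\big(\lambda t-X_k(t)\big)_k/\ell ,$$
where $k$ runs over the selected links. Suppose that the law of $y(t-1)$ converges to a probability measure $\rho$, and that
$$\limsup\ \ell^2\,E\sum_ke_{k,t}\le \tfrac12c\sigma^4J<\infty .$$
Then $\rho=\psi^2dy$ for some $\psi\ge0$ in $W^{1,2}(\mathcal Y)$ with $\|\nabla\psi\|_2^2\le J$.

*Proof:* See Appendix A. ■

### *B. Minimum Energy for a Fixed Number of Hops*

On the simplex $\Omega_K=\{0<y_1<\dots<y_K<1\}$ define

$$\Psi_K(y)=\Big|\det\big[\sqrt2\sin(j\pi y_k)\big]_{j,k\le K}\Big|
=C_K\prod_k\sin\pi y_k\prod_{j<k}\sin\frac{\pi(y_k-y_j)}2\sin\frac{\pi(y_k+y_j)}2 .\tag{4}$$

The product formula is Vandermonde's identity in the variables $\cos\pi y_k$. The function $\Psi_K$ is positive in $\Omega_K$, vanishes on the boundary, has unit $L^2$ norm, and satisfies

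$$-\Delta\Psi_K=\mu_K\Psi_K,\qquad \mu_K=\pi^2(1^2+\dots+K^2).$$

Hence $\mu_K$ is the lowest Dirichlet eigenvalue of $\Omega_K$, and it is simple.

*Theorem 1:* If $B_t\equiv\lambda$ and $H$ is fixed, then

$$\lim_{D\to\infty}D^2\,\mathcal E^*(H,D)=\kappa\,\frac{H(H+1)(2H+1)}6 .$$

The scheduler of Section IV attains this limit.

*Proof:* See Appendix C. ■

*Remarks*: Suppose instead that each packet's lifetime is cut into fixed disjoint windows of lengths $D_1,\dots,D_H$, one per hop. Each link is then a one-hop system. By the case $H=1$, the best such design has excess asymptotic to $\min\sum_k\kappa/D_k^2\sim\kappa H^3/D^2$. Sharing the deadline dynamically divides the excess by $6H^2/((H+1)(2H+1))$, which increases to 3.

### *C. Packet Delays and the Symmetry Property*

For $B_t\equiv\lambda$, let $d_{k,t}=\min\{j\ge1:X_k(t-1+j)\ge\lambda t\}$. This is the age of packet $t$ when it clears link $k$.

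*Theorem 2:* Let $B_t\equiv\lambda$, fix $H$, and let $D\to\infty$. For every asymptotically optimal sequence of schedules, the steady-state laws of $(d_{1,t},\dots,d_{H,t})/D$ converge to the law with density $\Psi_H^2$ on $\Omega_H$.

*Proof:* See Appendix C. ■

*Remarks*: By Weyl's integration formula [16], this is the law of $(\theta_1,\dots,\theta_H)/\pi$, where $e^{\pm i\theta_k}$ are the eigenvalues of a Haar matrix in $USp(2H)$ and $0<\theta_1<\dots<\theta_H<\pi$. The law is invariant under $y_k\mapsto1-y_{H+1-k}$. This is an online, multihop counterpart of the symmetry in [1], and for $H=1$ it gives mean delay $(1/2+o(1))D$. By Andréief's identity, the end-to-end delay satisfies

$$\Pr\{d_{H,t}\le xD\}\to\det\Big[2\int_0^x\sin(i\pi y)\sin(j\pi y)\,dy\Big]_{i,j\le H},\qquad 0\le x\le1.\tag{5}$$

### *D. Long Routes with Random Traffic*

Packet sizes are now arbitrary i.i.d. variables in $[0,b]$.

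*Theorem 3:* If $H\to\infty$ and $D/H\to\infty$, at any relative rates, then

$$\mathcal E^*(H,D)=(1+o(1))\,\frac{\kappa H^3}{3D^2}.$$

*Proof:* See Appendix D. ■

Let $Q_k(t)=X_k(t)-X_{k+1}(t)$ be the backlog at relay $k$. Let $\mathcal K_\tau$ be the operator on $L^2[0,\tau]$ with kernel $\sin\pi(x-x')/(\pi(x-x'))$, and put $F(\tau)=\det(I-\mathcal K_\tau)$. The Gaudin law, with density $F''$, is the bulk eigenvalue spacing law of the Gaussian unitary ensemble [17].

*Theorem 4:* Let $H\to\infty$ and $D/H\to\infty$, and draw $k$ uniformly from $\{1,\dots,H-1\}$. For every asymptotically optimal sequence of schedules, the steady-state laws of $HQ_k(t)/(\lambda D)$ converge to the Gaudin law.

*Proof:* See Appendix E. ■

Knowledge of the future cannot improve the order $H^3/D^2$.

*Theorem 5:* If $H\ge2$ and $D/H\to\infty$, then every schedule satisfying (1), including an offline one, has $\mathcal E\ge(2^{-14}-o(1))\,c\sigma^4H^3/(\lambda D)^2$.

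*Proof:* See Appendix D. ■

## IV. An Asymptotically Optimal Online Scheduler

Like the Derivative Directed heuristic of [1], the scheduler chooses a derivative level and converts it to a rate through $v$. Here the levels come from the ground state (4).

Consider $K$ consecutive links that share a budget of about $L$ bits. They follow a reference curve $S(t)=\sum_{i\le t}s_i$, where $s_t\in[0,b]$ is known before slot $t$. Put $V(z)=-\log\Psi_K(z/L)$ on $L\Omega_K$. With $\theta_k=\pi z_k/L$,

$$\partial_kV=-\frac\pi L\Big[\cot\theta_k+\sum_{j\ne k}\frac{\sin\theta_k}{\cos\theta_j-\cos\theta_k}\Big],\qquad \Delta V=|\nabla V|^2+\frac{\mu_K}{L^2}.\tag{6}$$

The field $-\nabla V$ is the drift of Brownian motions conditioned to avoid one another and the ends of an interval. To remove its singularities, we use the Moreau envelope

$$M(y)=\min_{z\in L\Omega_K}\Big\{V(z)+\frac{|y-z|^2}{2\gamma}\Big\},\qquad q(y)=\nabla M(y),\qquad y\in\mathbb R^K .$$

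Set $\gamma=L^{1/2}$, $m=L^{1/8}$ and $\omega=L^{3/4}$. The scheduler keeps virtual backlogs $Y(t)\in\mathbb R^K$, with $Y(0)=0$. In slot $t$:

1) Let $u_k$ be $c\sigma^2q_k(Y(t-1))$, truncated to $[-u_0,u_0]$.
2) Compute $\tilde r_{k,t}=\min\{v(\nu+u_k,g_{k,t}),m\}$, and set $Y_k(t)=Y_k(t-1)+s_t-\tilde r_{k,t}$.
3) With $N_0=S$, set (also at $t=0$)
$$N_k(t)=\max\big\{S(t)-L-(K+1)\omega,\ \min\{N_{k-1}(t),\,S(t)-Y_k(t)-k\omega\}\big\}.$$
Link $k$ follows the curve $P_k(t)=N_k(t)-km$.

Step 3 enforces the hard constraints and rarely changes a rate. Put $L'=L+(K+1)\omega+Km$, so that $L'/L\to1$. For Theorem 1 we take $K=H$, $s_t=\lambda$, $L'=\lambda(D-1)$ and $X_k=\max\{P_k,0\}$.

The analysis uses

$$w(y)=\sum_kq_k\,(R(\nu+u_k)-\lambda),\qquad
\hat w=\begin{cases}w/2,&|q|\le L^{-1/8},\\ w,&\text{otherwise.}\end{cases}$$

By (A1) and monotonicity of $R$, the function $w$ lies between two positive multiples of $|q|\min\{|q|,1\}$, uniformly in $L$.

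*Lemma 3:* For each $K$ and $\eta>0$ there are $\epsilon_0,C>0$ such that, if $L$ is large and $|s_t-\lambda|\le\epsilon_0$ for all $t$,

$$\langle\hat w(Y(t))\rangle\le(1+\eta)\frac{\sigma^2\mu_K}{2L^2}+C\langle(s_t-\lambda)^2\rangle .$$

*Proof:* See Appendix B. ■

*Lemma 4:* For each $K$ and $\eta>0$ there are $\epsilon_0,C>0$ such that, if $L$ is large and $|s_t-\lambda|\le\epsilon_0$ for all $t$:

1) Each $P_k$ is nondecreasing, with increments at most $\max\{b,\bar v(g_{1,t}),\dots,\bar v(g_{K,t})\}$.
2) With $P_0=S$, we have $P_k(0)\le0$, $P_k(t)\le P_{k-1}(t-1)$ and $P_K(t)\ge S(t)-L'$.
3) When the increments of the $P_k$ are used as rates,
$$\Big\langle\sum_ke_{k,t}\Big\rangle\le(1+\eta)\frac{c\sigma^4\mu_K}{2L^2}+C\langle(s_t-\lambda)^2\rangle .$$

*Proof:* See Appendix B. ■

*Remarks*: Rayleigh fading satisfies (A1) and (A2), but not (A3). The constant in Theorem 1 survives if links may *erase* $o(D^{-2})$ bits per slot on average, counting them as forwarded at no cost. For achievability, erase the bits sent in the first $D$ slots and in the irregular slots of Appendix B. This removes every use of (A3) and loses $O(D^{-9/4})$ bits per slot. For the converse, erasures change the energy identity by $o(D^{-2})$ and can be absorbed into $\delta''$ in Appendix A.

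## V. Numerical Results

The table evaluates $\lim D^2\mathcal E/\kappa$ for constant packet size. The values come from the formulas, not from simulation.

| $H$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Optimal online scheduler | 1 | 5 | 14 | 55 | 385 |
| Best fixed disjoint windows | 1 | 8 | 27 | 125 | 1000 |
| Ratio | 1 | 1.60 | 1.93 | 2.27 | 2.60 |

For $H=2$, integrating (5) gives a mean end-to-end delay asymptotic to $\big(\frac23+\frac{35}{144\pi^2}\big)D\approx0.691D$. By symmetry, the first hop is cleared after about $0.309D$ slots on average.

## VI. Conclusions

For identical non-interfering fading links satisfying (A1)–(A3), we found the exact leading term of the online energy cost of a hard end-to-end deadline. The result covers any fixed route with constant packet size, and long routes with bounded i.i.d. traffic. In both regimes, asymptotic optimality alone forces random matrix statistics. We have not determined the constant for fixed $H$ with random packet sizes, for unequal or interfering links, or for multihop offline scheduling.

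## Appendix A
## Proof of Lemma 2

Let $U$ be a bounded function on $\mathcal Y$ with bounded derivatives up to order three. Extend it to $\mathbb R^K$ as $U\circ\Pi$. In slot $t$, put

$$\xi_k=\lambda-v(\nu,g_k),\qquad \delta_k''=(r_k-\bar v(g_k))^+,\qquad \delta'=\delta-\delta'',\qquad \Gamma=\lambda+\sum_k\bar v(g_k).$$

Then $|\xi_k|,|\delta_k'|\le\Gamma$ and $|\delta'_k|\le|\delta_k|$. By (2), $E|\delta''|=O(\ell^{-2})$. By (3) with $u=1/\ell$, $E|\delta|=O(1/\ell)$.

We have $y(t)=y(t-1)+\Pi(\xi-\delta)/\ell$. Taylor expansion at $y(t-1)$ gives

$$U(y(t))-U(y(t-1))=\frac{\nabla U\cdot(\xi-\delta)}\ell+\frac{\xi^{\mathsf T}\nabla^2U\,\xi}{2\ell^2}+O\Big(\frac{|\delta''|}\ell+\frac{\Gamma|\delta'|}{\ell^2}+\frac{\Gamma^3}{\ell^3}\Big).$$

The remainder has mean $o(\ell^{-2})$, since $E\,\Gamma|\delta'|\le C(E|\delta|)^{1/2}(E\Gamma^3)^{1/2}\to0$. The left side has mean $O(1/T)=o(\ell^{-2})$ by telescoping.

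The schedule is online, so $y(t-1)$ is independent of the gains in slot $t$. Hence

$$\frac{\sigma^2}{2\ell^2}E\,\Delta U=\frac{E\,\nabla U\cdot\delta}{\ell}+o(\ell^{-2})\le E\sum_ke_{k,t}+\frac{E|\nabla U|^2}{2c\ell^2}+o(\ell^{-2}).$$

The inequality is (2) with $u=\partial_kU/\ell$ on link $k$. Passing to the limit and replacing $U$ by $c\sigma^2U$ yields

$$\int(\Delta U-|\nabla U|^2)\,d\rho\le J .\tag{7}$$

The rest is the Donsker–Varadhan identification of Fisher information [18]. Inequality (7) holds for all translates of $\rho$, hence for its Gaussian mollifications $\rho_\epsilon$. Take $U=-\frac12\log(\rho_\epsilon+\alpha)$ with $\alpha>0$, and integrate by parts:

$$J\ge\int\Big(\frac{|\nabla\rho_\epsilon|^2}{2(\rho_\epsilon+\alpha)}-\frac{\rho_\epsilon|\nabla\rho_\epsilon|^2}{4(\rho_\epsilon+\alpha)^2}\Big)\ge\int\frac{|\nabla\rho_\epsilon|^2}{4(\rho_\epsilon+\alpha)} .$$

Letting $\alpha\downarrow0$ gives $\|\nabla\sqrt{\rho_\epsilon}\|_2^2\le J$. As $\epsilon\downarrow0$, a subsequence of $\sqrt{\rho_\epsilon}$ converges weakly in $W^{1,2}$ and strongly in $L^2_{\rm loc}$. Its limit is the required $\psi$. ■

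## Appendix B
## Proof of Lemmas 3 and 4

*The envelope.* The minimizer $z$ in the definition of $M$ satisfies $y=z+\gamma\nabla V(z)$ and $q(y)=\nabla V(z)$. By (4), $V$ is a constant plus a sum of functions $-\log\sin$ of linear forms, so it is convex. The Jacobian of $y\mapsto z$ is $G=(I+\gamma\nabla^2V)^{-1}$, and $\nabla^2M=G\,\nabla^2V$. With (6), this gives

$$\operatorname{dist}(y,L\Omega_K)\le\gamma|q|,\qquad 0\preceq\nabla^2M\preceq I/\gamma,\qquad \Delta M\le|q|^2+\mu_K/L^2 .\tag{8}$$

The function $\phi=-\log\sin$ satisfies $|\phi'''|\le2(\phi'')^{3/2}$. Summing shows that $V$ is self-concordant [19]: $|\nabla^3V[h,h,h]|\le2(h^{\mathsf T}\nabla^2V h)^{3/2}$.

Differentiating $\nabla^2M=(I-G)/\gamma$ gives $\nabla^3M[h,h,h]=\nabla^3V[Gh,Gh,Gh]$. Since $G\,\nabla^2V\,G\preceq\nabla^2M$,

$$|\nabla^3M[h,h,h]|\le2|h|\gamma^{-1/2}\,h^{\mathsf T}\nabla^2M\,h .$$

Gronwall's inequality along the segment from $y$ to $y+h$ now gives

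$$M(y+h)\le M(y)+q\cdot h+\tfrac12\exp(2|h|/\sqrt\gamma)\,h^{\mathsf T}\nabla^2M(y)\,h.\tag{9}$$

*Lemma 3.* Condition on the past. Put $h=Y(t)-Y(t-1)$ and $\epsilon=s_t-\lambda$. For large $L$ we have $|h_k|\le m$, so the exponential factor in (9) is $1+o(1)$. The coordinates of $h$ are independent. By (A2), their means are

$$\bar h_k=\epsilon-(R(\nu+u_k)-\lambda)+O(L^{-10}).$$

Fix a small $\alpha>0$. If $\epsilon_0$ is small enough and $L$ is large, then

$$q\cdot\bar h\le-(1-\alpha)w+C(\epsilon^2+L^{-20}).$$

For $|q|\le1$ this is Young's inequality, and for $|q|>1$ it follows from $|q|\le Cw$. By (8),

$$E\,h^{\mathsf T}\nabla^2M\,h\le C(\epsilon^2+w+L^{-20})/\gamma+\Delta M\cdot\max_k\operatorname{Var}\tilde r_{k,t}.$$

We bound the last term in two cases.

- If $|q|\le L^{-1/8}$, the variances are $\sigma^2+o(1)$ by dominated convergence, and $w=(\sigma^2+o(1))|q|^2$. By (8), the term is at most $(1+o(1))(w+\sigma^2\mu_K/L^2)$.
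- Otherwise $w\ge L^{-1/4}/C$, while $\Delta M\le KL^{-1/2}$ and the variances are bounded. The term is $o(w)$.

In both cases, for large $L$, (9) yields

$$E\{M(Y(t))-M(Y(t-1))\mid\text{past}\}\le-(1-3\alpha)\,\hat w(Y(t-1))+(1+\alpha)\frac{\sigma^2\mu_K}{2L^2}+C\epsilon^2 .$$

Sum over $t$, use that $M$ is bounded below, and take $\alpha$ small. ■

*Lemma 4.* The maximum or minimum of two nondecreasing sequences is nondecreasing, and its increment is at most the larger of their increments. The curve $S-Y_k$ has increments $\tilde r_{k,t}$. This proves 1), and shows that the increments of $N_k$ are at most $m$. Since
$$S\ge N_1\ge\dots\ge N_K\ge S-L-(K+1)\omega ,$$
we obtain 2).

For 3), call slot $t$ *regular* if $|q(Y(t-1))|\le L^{1/4}/4$. By (8), both $Y(t-1)$ and $Y(t)$ are then within $\omega/2$ of $L\Omega_K$ in the maximum norm. At both times,

$$0\le Y_1+\omega\le\dots\le Y_K+K\omega\le L+(K+1)\omega .$$

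So $N_k=S-Y_k-k\omega$ at both times, and the rate of link $k$ is $\tilde r_{k,t}$.

From $\partial_pf^*=v$,

$$E\,e(v(\nu+u,g),g)=\int_0^u\big(R(\nu+u)-R(\nu+x)\big)\,dx .$$

This equals $(1+o(1))u^2/(2c)$ as $u\to0$, and it never exceeds $u(R(\nu+u)-\lambda)$. Capping the rate at $m$ adds at most $E\{\nu\bar v;\,\bar v>m\}=O(L^{-10})$, because $e$ is convex in $r$ and $e(0,g)\le\nu\bar v(g)$. The conditional excess in a regular slot is thus at most $(1+o(1))c\sigma^2\hat w+O(L^{-10})$.

For any rates obeying the bound in 1), the excess is dominated by an integrable function of the current gains. This follows from (A2), (A3) and $f(\bar v(g),g)\le(\nu+u_0)\bar v(g)$. Irregularity is determined by the past and implies $\hat w\ge L^{1/4}/C$. Irregular slots therefore contribute at most $CL^{-1/4}\langle\hat w\rangle$. Lemma 3, with $\eta/2$ in place of $\eta$, completes the proof. ■

## Appendix C
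## Proof of Theorems 1 and 2

Whenever we apply Lemma 2, we choose $T\ge D^5$ so that the average excess over $T$ slots is at most $\mathcal E+D^{-3}$. If a steady-state law is under study, we also require the law at a uniform slot to be within Prokhorov distance $1/D$ of it. Only one horizon per schedule is used, so the resulting lower bounds also hold with $\liminf$ in the definition of $\mathcal E$.

*Achievability.* Use the parameters given in Section IV. By Lemma 4, the curves $X_k=\max\{P_k,0\}$ satisfy (1) and equal $P_k$ from slot $D$ on. Since $L\sim\lambda D$, their excess is at most $(1+o(1))c\sigma^4\mu_H/(2\lambda^2D^2)$, which is the claimed value.

*Converse.* Take $K=H$, $\mathcal Y=\mathbb R^H$ and $\ell=\lambda D$. By (1), $y(t)\in\overline\Omega_H$. Consider any subsequence along which $\ell^2\mathcal E\to\frac12c\sigma^4J<\infty$ and the law of $y(t-1)$ converges.

The function $\psi$ of Lemma 2 vanishes outside the convex domain $\Omega_H$, so $\psi\in W_0^{1,2}(\Omega_H)$. Hence $J\ge\|\nabla\psi\|_2^2\ge\mu_H$. This proves Theorem 1.

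*Delays.* For an asymptotically optimal sequence, $J=\mu_H$, which forces $\psi=\Psi_H$. So $y(t-1)$ converges in law to $\Psi_H^2\,dy$. Put

$$\Xi_k=\max_{0\le j\le D}|X_k(t-1+j)-X_k(t-1)-\lambda j| .$$

The definition of $d_{k,t}$ gives $|\lambda d_{k,t}-\ell y_k(t-1)|\le\Xi_k+2\lambda$. By Doob's inequality and (3) with $u=1/D$,

$$E\,\Xi_k\le2\sigma\sqrt D+\sum_{j=0}^{D-1}E|\delta_{k,t+j}|=O(\sqrt D).$$

Thus $d_{k,t}/D-y_k(t-1)\to0$ in probability, and Theorem 2 follows. ■

## Appendix D
## Proof of Theorems 3 and 5

*Achievability in Theorem 3.* Fix $K$ and $\eta\in(0,1/5)$, and take $\epsilon_0$ from Lemma 4. Constants below may depend on $K$ and $\eta$, but not on $H$ or $D$.

We first smooth the traffic. Put $L_s=\eta\lambda D$ and $Z=A-S$. If $B_t$ is constant, take $s_t=\lambda$. Otherwise reduce $\epsilon_0$ below $\min\{\lambda,b-\lambda\}$, and let $s_t-\lambda$ be $\operatorname{Var}(B_t)\,q(Z(t-1))$ truncated to $[-\epsilon_0,\epsilon_0]$. Here $q$ is the function of Section IV for one link and budget $L_s$.

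The proof of Lemma 3 uses only the means, variances and bounds of the steps. It applies to $Z$ with $\epsilon=0$, with $R(\nu+u)-\lambda$ replaced by $u$, and with $\sigma^2$ replaced by $\operatorname{Var}B_t$. Together with (8), it gives

$$\langle(s_t-\lambda)^2\rangle\le C/D^2,\qquad\big\langle\mathbf 1\{Z(t)\notin[-L_s/2,\,3L_s/2]\}\big\rangle\le C/D^2 .\tag{10}$$

Divide the route into $n=\lceil H/K\rceil$ blocks of $K$ links, the last possibly shorter. Run the scheduler of Section IV in every block, with reference $S$ and a common $L$ determined by $nL'=(1-5\eta)\lambda D$. Note that $L\to\infty$.

Lower the curves of block $j$ by $L_s+(j-1)L'$, and call the resulting curves $P_1,\dots,P_H$. By Lemma 4, $P_k(t)\le P_{k-1}(t-1)$ along the whole route, and $S-L_s-nL'\le P_k\le S-L_s$. Define

$$X_k(t)=\max\big\{A(t-D+1+H-k),\ \min\{A(t-k+1),\,P_k(t)\}\big\}.$$

This schedule is online and satisfies (1). Eventually $bH\le L_s/2$. Then $X_k(t)=P_k(t)$ for all $k$ whenever

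$$Z(t)\in[-L_s/2,\,3L_s/2]\quad\text{and}\quad A(t)-A(t-D+H)\ge(1-2\eta)\lambda D .$$

By (10) and Hoeffding's inequality, these conditions fail at $t-1$ or $t$ with long-run probability $O(D^{-2})$. They depend only on the traffic, and the rates always obey the bound in Lemma 4. Failures therefore cost $O(H/D^2)$ in total. Summing over the blocks,

$$\mathcal E\le(1+o(1))\frac{1+\eta}{(1-5\eta)^2}\Big(1+\frac1K\Big)\Big(1+\frac1{2K}\Big)\frac{\kappa H^3}{3D^2}+\frac{CH}{D^2}.$$

Divide by $H^3/D^2$ and pass to the limit. Then let $\eta\to0$ and $K\to\infty$.

*Converse in Theorem 3.* Suppose that $\mathcal E\le(\alpha+o(1))\kappa H^3/D^2$ along a subsequence. Fix an odd $K\ge3$, and select one of the $H-K+1$ windows of $K$ consecutive links uniformly. Use $\ell=\lambda D/H$ and $\mathcal Y=\mathcal Y_0$.

By (1), $E\sum_kQ_k(t)\le\lambda D$. Each relay lies inside at most $K-1$ windows, so $E\{y_K-y_1\}\le K-1+o(1)$. The coordinates are ordered, so the laws of $y$ are tight. Each link lies in at most $K$ windows. Along a further subsequence, Lemma 2 thus gives a unit vector $\psi$, supported in $\{y_1\le\dots\le y_K\}$, with

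$$\|\nabla\psi\|_2^2\le\pi^2\alpha K,\qquad\int(y_K-y_1)\,\psi^2\le K-1 .$$

We localize by the IMS method [20]. Let $\chi(x)=\sqrt2\sin\pi x$ on $[0,1]$, and zero elsewhere. For $\Lambda>0$ put

$$\psi_\Lambda=\chi(\Lambda-y_K+y_1)\,\psi,\qquad \mathfrak m(d\Lambda)=\|\psi_\Lambda\|_2^2\,d\Lambda,\qquad\varphi_\Lambda=\psi_\Lambda/\|\psi_\Lambda\|_2 .$$

We have $\int\chi^2=1$, $\int\chi\chi'=0$, $\int\chi'^2=\pi^2$ and $|\nabla(y_K-y_1)|^2=2$. So $\mathfrak m$ is a probability measure, and

$$\psi^2=\int\varphi_\Lambda^2\,d\mathfrak m,\qquad\int\Lambda\,d\mathfrak m\le K,\qquad\int\|\nabla\varphi_\Lambda\|_2^2\,d\mathfrak m\le\pi^2\alpha K+2\pi^2 .\tag{11}$$

The function $\varphi_\Lambda$ vanishes outside the simplex $\Omega^\Lambda=\{y\in\mathcal Y_0:y_1<\dots<y_K<y_1+\Lambda\}$. The determinant $\det[e^{2\pi ijy_k/\Lambda}]_{|j|<K/2,\ k\le K}$ is a constant multiple of $\prod_{j<k}\sin(\pi(y_k-y_j)/\Lambda)$. This product is positive in $\Omega^\Lambda$ and zero on its boundary. The lowest Dirichlet eigenvalue of $\Omega^\Lambda$ is therefore

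$$J_\Lambda=\sum_{|j|<K/2}\Big(\frac{2\pi j}\Lambda\Big)^2=\frac{\pi^2K(K^2-1)}{3\Lambda^2}.$$

By (11) and Jensen's inequality, $\alpha K+2\ge(K^2-1)/(3K)$. Letting $K\to\infty$ gives $\alpha\ge1/3$. ■

*Theorem 5.* Let $n=\lceil(8\lambda D/(\sigma H))^2\rceil$, which tends to infinity. For each relay,

$$\Big|\sum_{i=t+1}^{t+n}\big(v(\nu,g_{k,i})-v(\nu,g_{k+1,i})\big)\Big|\le Q_k(t)+Q_k(t+n)+\sum_{i=t+1}^{t+n}\big(|\delta_{k,i}|+|\delta_{k+1,i}|\big).$$

By the central limit theorem, the mean of the left side is asymptotic to $2\sigma\sqrt{n/\pi}$, so it eventually exceeds $\sigma\sqrt n$. Sum over the $H-1\ge H/2$ relays and average over $t$:

$$4\lambda D\le2\lambda D+2n\Big\langle\sum_k|\delta_{k,t}|\Big\rangle .$$

Thus $\langle\sum_k|\delta_{k,t}|\rangle\ge(1-o(1))\sigma^2H^2/(64\lambda D)$. Summing (3) over the links with $u=c\sigma^2H/(128\lambda D)$ gives the claim. ■

## Appendix E
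## Proof of Theorem 4

We first show that every state with nearly minimal Dirichlet energy has the gap statistics of the ground state. On $\Omega^\Lambda$, define the gaps $x_i=y_{i+1}-y_i$ for $i<K$, and $x_K=\Lambda-y_K+y_1$.

*Lemma 5:* Let $K\to\infty$ through odd values, with $\Lambda/K\to1$. Let $\varphi\in W_0^{1,2}(\Omega^\Lambda)$ be real with unit norm, and suppose $\|\nabla\varphi\|_2^2\le J_\Lambda+o(K)$. Then, for each $\tau>0$,

$$\int\frac1K\sum_{i=1}^K\min\{x_i,\tau\}\,\varphi^2\to1-F(\tau).$$

*Proof:* Cyclic shifts of the gaps are isometries of $\Omega^\Lambda$. Averaging $\varphi^2$ over them preserves the integral above. It does not increase the Dirichlet energy, by convexity of Fisher information. So assume that $\varphi$ is cyclically invariant.

We pass to fermions by Girardeau's mapping [21]. Given $K$ points on the circle $\mathbb R/\Lambda\mathbb Z$, list them in cyclic order, evaluate $\varphi$ at their gaps, and multiply by the sign of the listing permutation. This is well defined because $K$ is odd.

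After normalization, we obtain an antisymmetric $W^{1,2}$ function $\Theta$ that is invariant under common rotations and has the same Dirichlet energy as $\varphi$. By rotation invariance, under $|\Theta|^2$,

$$\Pr\{\text{no point in }[0,\tau]\}=1-\frac1\Lambda E\sum_i\min\{x_i,\tau\}.\tag{12}$$

It remains to show that this probability tends to $F(\tau)$.

Let $\mathbf a(h)$ and $\mathbf a^*(h)$ be the annihilation and creation operators on antisymmetric Fock space. They have norm $\|h\|_2$ and obey the canonical anticommutation relations [22]. Let $n_j\in[0,1]$ be the mean occupation of Fourier mode $j$ in $\Theta$. Then $\sum n_j=K$ and $\sum(2\pi j/\Lambda)^2n_j=\|\nabla\Theta\|_2^2$.

Let $\Theta^\circ$ be the Slater determinant of the modes $|j|<K/2$. Write $n_j^\circ$ for its occupations and $\mathsf P$ for the projection onto those modes. Subtracting the two energies gives

$$\sum_j\Big(\frac{2\pi}\Lambda\Big)^2\,\Big|j^2-\frac{K^2}4\Big|\,|n_j-n_j^\circ|=\|\nabla\Theta\|_2^2-J_\Lambda=o(K).$$

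For fixed $\epsilon>0$ and large $K$, all but $4\epsilon K+2$ modes have weight at least $\epsilon$ in this sum. Hence $\sum_j|n_j-n_j^\circ|=o(K)$.

Let $h$ be a unit vector supported in $[0,\tau]$. Its Fourier coefficients satisfy $|\hat h_j|^2\le\tau/\Lambda$. Rotation invariance makes the one-particle density matrix diagonal in the Fourier basis, so

$$\|\mathbf a((I-\mathsf P)h)\Theta\|^2+\|\mathbf a^*(\mathsf Ph)\Theta\|^2=\sum_j|\hat h_j|^2\,|n_j-n_j^\circ|\to0 .\tag{13}$$

Call the two operators in (13) *small*. Both annihilate $\Theta^\circ$, and $\mathbf a(h)$ is the sum of one and the adjoint of the other.

Take a fixed polynomial in such operators $\mathbf a(h)$ and $\mathbf a^*(h)$. Expand it, and use the anticommutation relations to move small operators to the right. The result is a scalar plus boundedly many terms of bounded norm. Each term ends with a small operator or begins with the adjoint of one. By (13), the expectations of the polynomial in $\Theta$ and $\Theta^\circ$ differ by $o(1)$.

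Now fix an orthonormal basis $(h_i)$ of $L^2[0,\tau]$. The operators $\mathsf N_i=\mathbf a^*(h_i)\mathbf a(h_i)$ are commuting projections, and their sum counts the points in $[0,\tau]$. The probability in (12) is therefore $E_\Theta\prod_i(1-\mathsf N_i)$. Keeping only the first $n$ factors changes it by at most

$$\sum_{i>n}E_\Theta\mathsf N_i=\frac{\tau K}\Lambda-\sum_{i\le n}E_\Theta\mathsf N_i .\tag{14}$$

The kernel of $\mathsf P$ converges uniformly on $[0,\tau]^2$ to the sine kernel. Wick's formula for $\Theta^\circ$ and the comparison above give

$$E_\Theta\mathsf N_i\to(h_i,\mathcal K_\tau h_i),\qquad E_\Theta\prod_{i\le n}(1-\mathsf N_i)\to\det\big[(h_i,(I-\mathcal K_\tau)h_j)\big]_{i,j\le n}.$$

Since $\operatorname{tr}\mathcal K_\tau=\tau$, the limit of (14) tends to zero as $n\to\infty$. The determinants tend to $F(\tau)$. ■

We now prove Theorem 4. The scaled backlogs have bounded mean, so their laws are tight. Let $\rho_*$ be a limit point. For each odd $K$, carry out the converse of Appendix D with $\alpha=1/3$ along the corresponding subsequence. Since $H\to\infty$, a gap chosen uniformly from $x_1,\dots,x_{K-1}$ has law $\rho_*$ under $\psi^2$.

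Put $\zeta=\Lambda/K$. By (11),

$$\int\big(\|\nabla\varphi_\Lambda\|_2^2-J_\Lambda\big)\,d\mathfrak m+\frac{\pi^2(K^2-1)}{3K}\int\big(\zeta^{-2}+2\zeta-3\big)\,d\mathfrak m\le3\pi^2 .$$

Both integrands are nonnegative, and the second is bounded away from zero outside any neighborhood of $\zeta=1$. So, as $K\to\infty$, both $\Lambda/K-1$ and $(\|\nabla\varphi_\Lambda\|_2^2-J_\Lambda)/K$ tend to zero in $\mathfrak m$-probability.

Apply Lemma 5 to the components of the mixture in (11). The statistic is bounded by $\tau$, and omitting $x_K$ changes it by $O(\tau/K)$. We obtain

$$\int\min\{x,\tau\}\,\rho_*(dx)=1-F(\tau)\qquad\text{for all }\tau>0 .$$

Differentiating twice shows that $\rho_*$ has density $F''$. Every limit point is thus the Gaudin law. ■
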